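# Nonparametric Estimation of Copula Densities with Unknown Marginals: Exact $L_2$ Theory for the Bernstein Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein copula density estimator of order $m$, computed from the ranks of $n$ iid $k$ dimensional observations with continuous marginals, is studied. For every nonconstant square integrable copula density, the mean integrated square error is shown to be asymptotically equivalent to the one obtained with known marginals. The equivalence is uniform over $m\le n$ if $k=2$, and over $m\le n^{3/4}$ if $k\ge3$, beyond which the error diverges. No smoothness or boundedness is assumed, and a weighted version covers the tail dependent bivariate Clayton copula. Necessary and sufficient conditions are derived for consistency and for the unweighted rate $n^{-4/(k+4)}$. In two dimensions, a sequence of orders $m\le n$ is consistent for all square integrable copula densities if and only if $m\to\infty$ and $m\sqrt{\log m\log\log m}=O(n)$. The pointwise variance is found at every continuity point of the closed cube when $m\to\infty$ and $m=o(n)$, and asymptotic normality is established when the variance factor tends to zero.

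**Keywords:** Bernstein Polynomial, Copula Density, Empirical Beta Copula, Mean Integrated Square Error, Ranks.

**JEL Classification:** C13, C14.

## 1 Introduction

Bernstein polynomials are a standard device for turning the empirical copula into a smooth estimator. For the copula itself, the asymptotic theory is well developed (Janssen et al., 2012, and Segers et al., 2017). Less is known about the density. Sancetta (2003, Theorem 2; see also Sancetta and Satchell, 2004) considered given marginals and a copula density with bounded first derivatives. That theorem gives a pointwise variance of order $m^{k/2}/n$ in the interior of the cube and $m^k/n$ at its corners, and deduces the interior choice $m\asymp n^{2/(k+4)}$. Bouezmarni et al. (2010) obtained the exact pointwise bias and variance, again with known marginals.

In practice the marginals are unknown and the estimator is computed from ranks. The closest earlier result for this case is due to Janssen et al. (2014). They prove asymptotic normality at interior points of the square, for smooth copulae and for $m$ of smaller order than $\sqrt n$. Bouezmarni et al. (2013) treat unbounded densities, proving uniform consistency on interior compact sets and relative convergence at a corner. Belalia et al. (2017) study the integrated square distance as a test statistic for independence. Integrated risk bounds with ranks are available for other estimators, namely wavelets (Genest et al., 2009, and Autin et al., 2010) and Legendre projections (Ngounou Bakam and Pommeret, 2020).

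The aim of this paper is to determine the $L_2$ risk of the rank based Bernstein estimator assuming only that the copula density has finite $L_2$ norm. Without that assumption the risk is infinite. Our main contribution, Theorem 2, is an asymptotically exact formula for the risk at any such density other than the constant one. It holds in every dimension, uniformly over a range of $m$ that contains all consistent choices. It yields necessary and sufficient conditions for consistency and, in the unweighted norm, the exact class of densities for which the rate $n^{-4/(k+4)}$ is attained. Theorem 3 identifies the orders that are consistent for all square integrable copula densities; the familiar condition $m^{k/2}/n\to0$ is not enough. The same method extends the pointwise theory to every dimension, to the boundary, and to all diverging $m=o(n)$, assuming continuity at a single point (Theorem 1). To our knowledge these results are new.

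The intuition is as follows. The Bernstein operator averages over a window of width about $\sqrt{u(1-u)/m}$, while ranking moves an observation by about $\sqrt{u(1-u)/n}$. The ratio does not depend on $u$. On the arcsine scale one can therefore bound the effect of ranking up to the boundary without differentiating the copula.

The paper is organized as follows. Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the results, and Section 5 applies them to two families of copulae. The proofs are collected in Section 6. Section 7 concludes.

## 2 The Copula Function and the Bernstein Operator

Let $k\ge2$. The copula $C$ of a random vector with continuous marginals $F_1,\dots,F_k$ is the distribution function of $(F_1(X_1),\dots,F_k(X_k))$. If it has a density $c$, every one dimensional marginal of $c$ equals one. Write $P_{v,m}(u)=\binom mv u^v(1-u)^{m-v}$ and
$$(B_m^kf)(\mathbf u)=\sum_{v_1=0}^m\cdots\sum_{v_k=0}^m f\Big(\frac{v_1}m,\dots,\frac{v_k}m\Big)\prod_{j=1}^kP_{v_j,m}(u_j).$$
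We call the intervals $((v-1)/m,v/m]$, $v=1,\dots,m$, *cells*. Define
$$\psi(x,u)=mP_{\lceil mx\rceil-1,m-1}(u),\qquad \Psi(\mathbf x,\mathbf u)=\prod_{j=1}^k\psi(x_j,u_j).$$
These kernels integrate to one in either argument. The density of $B_m^kC$ is $K_mc$, where
$$K_mf(\mathbf u)=\int\Psi(\mathbf x,\mathbf u)f(\mathbf x)\,d\mathbf x$$
is the Kantorovich operator. Integrals without a stated domain are over the unit interval or cube.

The operator $\mathcal L=\frac12\sum_j\partial_j\,u_j(1-u_j)\,\partial_j$ has as eigenfunctions the products $p_\nu$, $\nu\in\{0,1,\dots\}^k$, of orthonormal Legendre polynomials on $[0,1]$. The eigenvalues are $-\frac12\sum_j\nu_j(\nu_j+1)$. For square integrable $c$, put
$$\beta^2=\sum_\nu\Big(\frac12\sum_{j}\nu_j(\nu_j+1)\Big)^2\Big(\int cp_\nu\Big)^2\in[0,\infty].$$
Thus $\beta$ is the $L_2$ norm of $\mathcal Lc$, defined spectrally.

## 3 The Empirical Bernstein Copula

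**Condition 1.** *$\mathbf X_1,\dots,\mathbf X_n$ are iid $k$ dimensional random vectors with continuous marginals, and their copula has a density $c$.*

Throughout, $n\ge2$ and $1\le m\le n$. Let $U_{sj}=F_j(X_{sj})$. Let $R_{sj}$ be the rank of $X_{sj}$ among $X_{1j},\dots,X_{nj}$, and put $\hat U_{sj}=R_{sj}/n$.

**Definition 1.** *Let $C_n$ be the empirical distribution function of $\hat{\mathbf U}_1,\dots,\hat{\mathbf U}_n$. The empirical Bernstein copula is $B_m^kC_n$. Its density, and the analogue for known marginals, are*
$$\hat c_m(\mathbf u)=\frac1n\sum_{s=1}^n\Psi(\hat{\mathbf U}_s,\mathbf u),\qquad \tilde c_m(\mathbf u)=\frac1n\sum_{s=1}^n\Psi(\mathbf U_s,\mathbf u).$$

The estimator $\tilde c_m$ is the one in Sancetta (2003), and $E\tilde c_m=K_mc$. For $m=n$, $\hat c_m$ is the density of the empirical beta copula of Segers et al. (2017).

We write $a\preceq b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if also $b\preceq a$.

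## 4 Nonparametric Bernstein Copula Density

### 4.1 Pointwise Variance and Asymptotic Normality

Let
$$\kappa_m(\mathbf u)=\int\Psi(\mathbf x,\mathbf u)^2d\mathbf x=\prod_{j=1}^k\Big(m\sum_{v}P_{v,m-1}(u_j)^2\Big).$$
The $j$th factor equals $m$ if $u_j\in\{0,1\}$. For fixed $u_j\in(0,1)$, the local limit theorem shows that it is asymptotic to $[m/(4\pi u_j(1-u_j))]^{1/2}$.

**Theorem 1.** *Assume Condition 1. Let $c$ be finite and continuous at $\mathbf u\in[0,1]^k$, and let $\mathbf u_n\to\mathbf u$, $m\to\infty$ and $m/n\to0$. Write $\kappa=\kappa_m(\mathbf u_n)$. Then*

*i. $E[\hat c_m(\mathbf u_n)-\tilde c_m(\mathbf u_n)]^2=o(\kappa/n)$;*

*ii. $K_mc(\mathbf u_n)\to c(\mathbf u)$, and*
$$E\hat c_m(\mathbf u_n)=K_mc(\mathbf u_n)+o\big(\sqrt{\kappa/n}\big),\qquad \operatorname{var}\hat c_m(\mathbf u_n)=[c(\mathbf u)+o(1)]\,\kappa/n;$$

*iii. if also $\kappa/n\to0$, then $\sqrt{n/\kappa}\,[\hat c_m(\mathbf u_n)-K_mc(\mathbf u_n)]$ converges in distribution to $N(0,c(\mathbf u))$. For finitely many such sequences with distinct limits $\mathbf u$, the convergence is joint and the limits are independent.*

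At a fixed interior point, part iii requires only $m\to\infty$ and $m^{k/2}/n\to0$. For $k=2$ this is $m=o(n)$.

**Remark.** Part iii also holds for $\tilde c_m$. Since the limits at distinct points are independent, the normalized density process has no limit with continuous sample paths under these conditions. This corrects the assertion about the density in Sancetta (2003, Theorem 2.v).

### 4.2 Mean Integrated Square Error

Fix $\alpha\in[0,1)$ and let
$$w(\mathbf u)=\prod_{j=1}^k[u_j(1-u_j)]^\alpha,\qquad \|f\|^2=\int f^2w .$$
The case $\alpha=0$ is the usual $L_2$ norm. We allow $\alpha>0$ because tail dependence rules out ordinary square integrability (Beare, 2010).

**Condition 2.** $\|c\|<\infty$.

Define the risk and its approximation by
$$M_n(m)=E\|\hat c_m-c\|^2,\qquad A_n(m)=b_m^2+\frac{V_m}{n},$$
where
$$b_m=\|K_mc-c\|,\qquad V_m=\int h(\mathbf x)c(\mathbf x)\,d\mathbf x,\qquad h(\mathbf x)=\|\Psi(\mathbf x,\cdot)\|^2 .$$
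With known marginals the risk is exactly $A_n(m)-\|K_mc\|^2/n$. Finally, let
$$J=(4\pi)^{-k/2}\int c(\mathbf u)\prod_{j=1}^k[u_j(1-u_j)]^{\alpha-1/2}d\mathbf u\in(0,\infty].$$
The following is our main result.

**Theorem 2.** *Assume Conditions 1 and 2, and that $c$ is not a.e. equal to one. Let $\bar m_n=n$ if $k=2$ or $\alpha>0$, and $\bar m_n=n^{3/4}$ otherwise.*

*i. As $n\to\infty$,*
$$\max_{1\le m\le\bar m_n}\left|\frac{M_n(m)}{A_n(m)}-1\right|\to0 .$$
*On any remaining range $\bar m_n<m\le n$, both $M_n(m)$ and $A_n(m)$ tend to infinity uniformly.*

*ii. $b_m>0$ for all $m$. As $m\to\infty$, $b_m\to0$ and $V_m/m^{k/2}\to J$. If $\alpha>0$, then $J<\infty$.*

*iii. For a sequence $m=m_n\le n$, $M_n(m)\to0$ if and only if $m\to\infty$ and $V_m/n\to0$. When $J<\infty$, the last condition is equivalent to $m^{k/2}/n\to0$.*

*iv. Let $\alpha=0$. Then $mb_m\to\beta$, and*
$$n^{\frac4{k+4}}\min_{m\le n}M_n(m)\to\Big(1+\frac4k\Big)\,\beta^{\frac{2k}{k+4}}\Big(\frac{kJ}4\Big)^{\frac4{k+4}} .$$
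*The limit is finite if and only if $\beta<\infty$. In that case $J<\infty$, and every minimizing order is asymptotic to $[4\beta^2n/(kJ)]^{2/(k+4)}$.*

*v. If $m\to\infty$, $m/n\to0$ and $m\le\bar m_n$, then $E\|\hat c_m-\tilde c_m\|^2=o(A_n(m))$.*

The independence copula is excluded because it has no bias. The proof shows that, for it too, $M_n(m)/A_n(m)\to1$ whenever $m\to\infty$ and $m\le\bar m_n$.

Taking $k=2$ and $m=n$ shows that the risk of the empirical beta copula density converges to $J$. Under independence, with $\alpha=0$, this limit is $\pi/4$.

Part iv shows that an $L_2$ bias of order $1/m$ is equivalent to $\beta<\infty$. This condition involves second derivatives, and a bounded first derivative does not imply it. The limit $mb_m\to\beta$ is a tensor product form of the saturation theorem for Kantorovich polynomials (Maier, 1978, and Riemenschneider, 1978). We include a proof, but the new content of part iv lies in its statement about the risk.

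When $\alpha=0$, Condition 2 allows $J=\infty$. The next result gives the exact price of this. For large $m$, let
$$\ell_m=(\log m\,\log\log m)^{1/2}\ \text{ if }k=2,\qquad \ell_m=(\log m)^{k/2}\ \text{ if }k\ge3 .$$

**Theorem 3.** *Assume Condition 1, let $\alpha=0$, and let $m=m_n\le n$. Then $M_n(m)\to0$ for every square integrable copula density if and only if $m\to\infty$ and $m^{k/2}\ell_m=O(n)$.*

## 5 Illustrative Examples

Let $k=2$. The simulations in Sancetta (2003) use the Kimeldorf and Sampson, or Clayton, copula $(u_1^{-\gamma}+u_2^{-\gamma}-1)^{-1/\gamma}$. Its density is unbounded, so the theorem of that paper does not apply to it. We also consider the Gaussian copula.

**Proposition 1.** *Assume Condition 1 with $k=2$.*

*i. The Clayton density with $\gamma>0$ satisfies Condition 2 if and only if $\alpha>0$. For $0<\alpha<1$, $b_m^2\asymp m^{-2\alpha}$ and $\min_{m\le n}M_n(m)\asymp n^{-2\alpha/(1+2\alpha)}$. This rate is attained exactly when $m\asymp n^{1/(1+2\alpha)}$.*

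*ii. For the Gaussian copula with correlation $0<|\rho|<1$ and $\alpha=0$, Condition 2 holds and $J<\infty$, but $n^{2/3}\min_{m\le n}M_n(m)\to\infty$.*

Thus the Gaussian density is estimated consistently exactly when $m\to\infty$ and $m=o(n)$, but no choice of $m$ gives the rate $n^{-2/3}$. For the Clayton density with $\alpha\le1/2$, the optimal order is at least a multiple of $\sqrt n$. Orders of this size are outside the range of Janssen et al. (2014).

## 6 Proofs

**Notation.** In Lemmas 1 to 5, implicit constants depend only on $k$, $\alpha$ and the displayed exponents $a,p,q$. In the proofs of the theorems and of Proposition 1 they may also depend on $c$. We write $\|Z\|_{P,q}=(E|Z|^q)^{1/q}$, with $q\ge2$, and
$$\tau=\sqrt{m/n}\le1,\qquad \vartheta(x)=\arcsin\sqrt x,\qquad d(x,y)=\sqrt m\,|\vartheta(x)-\vartheta(y)|,$$
$$\sigma(x)=\sqrt{1+mx(1-x)},\qquad \Lambda_a(u,x)=\frac m{\sigma(u)}e^{-a\,d(u,x)}.$$
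For vectors, $\Lambda_a(\mathbf u,\mathbf x)=\prod_j\Lambda_a(u_j,x_j)$ and $\eta(\mathbf u)=\sum_j\sigma(u_j)^{-1}$. We abbreviate $\Lambda_1$ to $\Lambda$.

In the variable $t=\sqrt m\,\vartheta(x)$, the function $\sqrt{mx(1-x)}$ is 1-Lipschitz, and $m\,dx=2\sqrt{mx(1-x)}\,dt$. Also $\sin^2(\vartheta(x)-\vartheta(y))\le|x-y|\le|\vartheta(x)-\vartheta(y)|$. Hence, with $d=d(x,y)$,
$$|\sigma(x)-\sigma(y)|\le d,\qquad m|x-y|\le2\sigma(x)d+d^2,\qquad \sqrt m\,|x-y|\le d\le2\sqrt{m|x-y|}. \tag{1}$$
In particular $\sigma(x)/\sigma(y)\le1+d$. A power of $\sigma$ can therefore be moved from one point to another at the cost of an arbitrarily small loss in the exponent $a$. Both $\sigma$ and $e^{-ad(u,\cdot)}$ vary by bounded factors on a cell. The same change of variable gives, for $a>0$ and real $p$,
$$\int\sigma(x)^pe^{-a\,d(u,x)}dx\preceq\frac{\sigma(u)^{p+1}}m. \tag{2}$$

### 6.1 Preliminary Lemmas

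**Lemma 1.** *For every $a>0$,*
$$\psi(x,u)\preceq\Lambda_a(u,x), \tag{3}$$
$$|\psi(y,u)-\psi(x,u)|\preceq\big|\lceil my\rceil-\lceil mx\rceil\big|\,\frac{e^{a\,d(x,y)}}{\sigma(u)}\,\Lambda_a(u,x). \tag{4}$$

**Proof.** Let $\mathcal K(p,u)$ be the Kullback–Leibler divergence between Bernoulli laws. By Jensen's inequality,
$$\mathcal K(p,u)\ge-2\log\cos(\vartheta(p)-\vartheta(u))\ge(\vartheta(p)-\vartheta(u))^2. \tag{5}$$
For $p=v/N$ we have $P_{v,N}(u)=P_{v,N}(p)e^{-N\mathcal K(p,u)}$. Stirling's formula then gives
$$P_{v,N}(u)\preceq[1+Np(1-p)]^{-1/2}e^{-N(\vartheta(p)-\vartheta(u))^2}. \tag{6}$$
The lemma is trivial for $m\le2$, so let $m\ge3$. Taking $N=m-1$ in (6) and using (1) proves (3).

For $1\le v\le m-1$, the difference of $\psi(\cdot,u)$ between cells $v$ and $v+1$ is
$$m[P_{v-1,m-1}(u)-P_{v,m-1}(u)]=(v-mu)\frac{m(m-1)}{v(m-v)}P_{v-1,m-2}(u).$$
Here $v(m-v)/m\asymp\sigma(v/m)^2$. By (1), and (6) with $N=m-2$, the absolute value of the difference is $\preceq\sigma(u)^{-1}\Lambda_a(u,v/m)$. Summing over the grid points between $x$ and $y$ proves (4). ∎

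The effect of ranking will be measured by the following function. Let $\delta(x)$ be the distance from $mx$ to $\{1,\dots,m-1\}$, with $\delta=\infty$ if $m=1$. Put
$$\theta(x)=\tau+\frac1{\sigma(x)}\min\Big\{1,\Big(\frac{\tau\sigma(x)}{\delta(x)}\Big)^2\Big\}\le2,\qquad \Theta(\mathbf x)=\sum_j\theta(x_j).$$
The second term of $\theta$ accounts for observations that cross a cell boundary.

**Lemma 2.** *The average of $\theta$ over every cell is $\preceq\tau$. Moreover,*
$$\int\Lambda(\mathbf u,\mathbf x)\,d\mathbf x\preceq1,\qquad\int\Theta(\mathbf x)\Lambda(\mathbf u,\mathbf x)\,d\mathbf x\preceq\tau, \tag{7}$$
$$\Big\|\int|f(\mathbf x)|\Lambda(\cdot,\mathbf x)\,d\mathbf x\Big\|\preceq\|f\|,\qquad\Big\|\int|f(\mathbf x)|\Theta(\mathbf x)\Lambda(\cdot,\mathbf x)\,d\mathbf x\Big\|\preceq\sqrt\tau\,\|f\|. \tag{8}$$

**Proof.** In one variable, let $w(x)=[x(1-x)]^\alpha$ and $w_m(x)=(\sigma(x)^2/m)^\alpha\ge w(x)$. We claim that, for a cell $I$ and $y\in I$,
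$$m\int_I\frac{dx}{w(x)}\preceq\frac1{w_m(y)},\qquad m\int_I\frac{\theta(x)}{w(x)}dx\preceq\frac\tau{w_m(y)}.$$
On $[1/(2m),1-1/(2m)]$ we have $w\asymp w_m$, and the claim follows from $\int_0^\infty\min\{1,(\tau\sigma/t)^2\}dt=2\tau\sigma$. On the two end pieces, $\delta\ge1/2$ and $\sigma\asymp1$, so $\theta\preceq\tau$. There we use $m\int_0^{1/(2m)}x^{-\alpha}dx\preceq m^\alpha$.

Summing over cells and using (2), we get
$$\int\frac{\Lambda(\mathbf u,\mathbf x)}{w(\mathbf x)}d\mathbf x\preceq\frac1{w(\mathbf u)},\qquad\int\frac{\Theta(\mathbf x)\Lambda(\mathbf u,\mathbf x)}{w(\mathbf x)}d\mathbf x\preceq\frac\tau{w(\mathbf u)}.$$
The case $\alpha=0$ gives the first assertion and (7). By the Cauchy–Schwarz inequality and $\Theta\le2k$,
$$w(\mathbf u)\Big(\int|f|\Theta\Lambda\,d\mathbf x\Big)^2\preceq\tau\int f^2w\Lambda\,d\mathbf x.$$
Since $\int\Lambda(\mathbf u,\mathbf x)d\mathbf u\preceq1$ by (2), integration in $\mathbf u$ proves the second bound in (8). The first is proved in the same way. ∎

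For a fixed $\mathbf x\in(0,1)^k$, define the random point $\hat{\mathbf x}$ by
$$\hat x_j=\frac1n\big(1+\#\{s\ge2:U_{sj}<x_j\}\big).$$
It is independent of $\mathbf U_1$, and substituting $\mathbf x=\mathbf U_1$ gives $\hat{\mathbf U}_1$. Let $r_v=\lfloor nv/m\rfloor$ and $\mathcal B=\{r_v,r_v+1:1\le v\le m-1\}$. These are the ranks adjacent to a cell boundary. Each cell contains at most two of the points $r/n$, $r\in\mathcal B$.

**Lemma 3.** *Let $D_j=d(x_j,\hat x_j)$. Then $\|e^{aD_j}\|_{P,q}\preceq1$, and*
$$\|\Psi(\hat{\mathbf x},\mathbf u)-\Psi(\mathbf x,\mathbf u)\|_{P,2}\preceq\Theta(\mathbf x)\Lambda(\mathbf u,\mathbf x), \tag{9}$$
$$P(n\hat x_j\in\mathcal B)\preceq\tau, \tag{10}$$
$$\Big\|\int\Psi(\hat{\mathbf x},\mathbf u)\,d\mathbf x-1\Big\|_{P,2}\preceq\tau\,\eta(\mathbf u)^{1/2}. \tag{11}$$

**Proof.** We work with one coordinate and drop $j$. The variable $n\hat x-1$ is binomial with parameters $n-1$ and $x$. The corresponding sample proportion is within $1/n$ of $\hat x$. Chernoff's bound, (5) and (1) give
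$$P\{D\ge\tau(t+2)\}\le2e^{-t^2/2}.$$
Thus $\|e^{aD}\|_{P,q}\preceq1$. Also $Y=m|\hat x-x|\le\sigma(x)(2D+D^2)$ satisfies $\|Ye^{aD}\|_{P,q}\preceq\tau\sigma(x)$.

If $x$ and $\hat x$ lie in different cells, then $Y\ge\delta(x)$. Therefore
$$\big|\lceil m\hat x\rceil-\lceil mx\rceil\big|\le Y+\min\{1,(Y/\delta(x))^2\}.$$
The right side, multiplied by $e^{2D}$, has $L_q$ norm $\preceq\sigma(x)\theta(x)$. By (4) with $a=2$, and by (3),
$$\|\psi(\hat x,u)-\psi(x,u)\|_{P,q}\preceq\theta(x)\Lambda(u,x),\qquad\|\psi(\hat x,u)\|_{P,q}\preceq\Lambda(u,x).$$
Telescoping the product and applying Hölder's inequality gives (9). No independence between coordinates is needed.

For $r\in\mathcal B$ we have $\min(r-1,n-r)\ge n/m-2$. Hence (6) gives $P(n\hat x=r)\preceq\tau$. The set $\mathcal B$ is the union of two sequences whose gaps are at least $g=\lfloor n/m\rfloor$, and the binomial law is unimodal. In each sequence, discard the nearest point on either side of the mode. The probability of each remaining point is at most the average over the next $g$ integers towards the mode, and these blocks of integers are disjoint. So $P(n\hat x\in\mathcal B)\preceq1/g+\tau\preceq\tau$, which is (10).

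For (11), write $\int\psi(\hat x,u)dx=\sum_{r=1}^na_rY_r$, where $a_r=\psi(r/n,u)$ and the $Y_r$ are the spacings of $n-1$ uniform variables. The function $\psi(\cdot,u)$ is unimodal, has integral one, and is $\preceq m/\sigma(u)$. Hence the mean $\bar a$ of the $a_r$ satisfies $|\bar a-1|\preceq\tau^2/\sigma(u)$, and $\sum a_r^2\preceq nm/\sigma(u)$.

Represent $Y_r=\xi_r/\Gamma$, where the $\xi_r$ are iid standard exponential. Their sum $\Gamma$ is independent of $(Y_r)$, and $\|\Gamma\|_{P,q}\ge n$. By the Marcinkiewicz–Zygmund inequality,
$$n\Big\|\sum_ra_rY_r-\bar a\Big\|_{P,q}\le\Big\|\sum_r(a_r-\bar a)(\xi_r-1)\Big\|_{P,q}\preceq\Big(\frac{nm}{\sigma(u)}\Big)^{1/2}.$$
Thus $\|\int\psi(\hat x,u)dx-1\|_{P,q}\preceq\tau\sigma(u)^{-1/2}$. Telescoping and Hölder's inequality give (11). ∎

We now decompose the estimator. Let $E_s$ denote integration over $\mathbf U_s$ alone. Put $\Psi_s=\Psi(\hat{\mathbf U}_s,\mathbf u)$ and $\Psi_s^0=\Psi(\mathbf U_s,\mathbf u)$. Then
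$$\hat c_m=K_mc+S+T,\qquad\tilde c_m=K_mc+S^0,$$
where
$$S=\frac1n\sum_s(\Psi_s-E_s\Psi_s),\qquad S^0=\frac1n\sum_s(\Psi^0_s-E_s\Psi^0_s),\qquad T=\frac1n\sum_s(E_s\Psi_s-K_mc).$$
Note that $ES=0$. Define the random linear operator
$$\Delta f(\mathbf u)=\int[\Psi(\hat{\mathbf x},\mathbf u)-\Psi(\mathbf x,\mathbf u)]f(\mathbf x)\,d\mathbf x .$$
Then $E_1\Psi_1=K_mc+\Delta c$. By exchangeability, Minkowski's inequality and (9),
$$ET^2\le E(\Delta c)^2,\qquad\|\Delta f(\mathbf u)\|_{P,2}\preceq\int|f(\mathbf x)|\Theta(\mathbf x)\Lambda(\mathbf u,\mathbf x)\,d\mathbf x. \tag{12}$$

The summands of $S$ are dependent. The next lemma controls their covariance by means of Hoeffding projections, in the spirit of Efron and Stein (1981).

**Lemma 4.** *For every $\mathbf u\in[0,1]^k$ there is a number $\chi=\chi(\mathbf u)$ such that*
$$nES^2=E\Psi_1^2-E(E_1\Psi_1)^2+(n-1)\chi,\qquad nE(S-S^0)^2\le E(\Psi_1-\Psi_1^0)^2+n|\chi|. \tag{13}$$
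*Moreover,*
$$E(\Psi_1-\Psi_1^0)^2\preceq\int\Theta^2\Lambda^2c\,d\mathbf x,\qquad n|\chi|\preceq\sqrt\tau\,\eta(\mathbf u)\int\Lambda^2c\,d\mathbf x. \tag{14}$$

**Proof.** The operators $I-E_1$ and $I-E_2$ are commuting orthogonal projections. Therefore
$$\chi:=E[(I-E_1)\Psi_1\cdot(I-E_2)\Psi_2]=E[(I-E_2)\Psi_1\cdot(I-E_1)\Psi_2].$$
The right side is unchanged if $\Psi_s$ is replaced by $\Psi_s-\Psi_s^0$. Expanding the squares proves (13). The first bound in (14) follows from (9) by conditioning on $\mathbf U_1$.

Replacing $\mathbf U_2$ changes each rank $R_{1j}$ by at most one. It changes the cell of $\hat U_{1j}$ only if $R_{1j}\in\mathcal B$, and then only to an adjacent cell. By Lemma 1 and telescoping, $|(I-E_2)\Psi_1|\preceq H_1$, where
$$H_s=\sum_j\frac{I\{R_{sj}\in\mathcal B\}}{\sigma(u_j)}\Lambda_2(\mathbf u,\hat{\mathbf U}_s).$$
Likewise $|(I-E_1)\Psi_2|\preceq H_2$. By exchangeability,
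$$|\chi|\preceq EH_1H_2\le\frac1{n(n-1)}E\Big(\sum_sH_s\Big)^2 .$$
We have $\Lambda_2(\mathbf u,\mathbf y)\le e^{-d(u_j,y_j)}\Lambda(\mathbf u,\mathbf y)$, and the ranks in coordinate $j$ are distinct. The Cauchy–Schwarz inequality gives
$$\Big(\sum_sI\{R_{sj}\in\mathcal B\}\Lambda_2(\mathbf u,\hat{\mathbf U}_s)\Big)^2\le\sum_{r\in\mathcal B}e^{-2d(u_j,r/n)}\ \sum_sI\{R_{sj}\in\mathcal B\}\Lambda(\mathbf u,\hat{\mathbf U}_s)^2 .$$
The first factor is $\preceq\sigma(u_j)$ by (2), because each cell contributes at most two terms. Consequently
$$n|\chi|\preceq\sum_j\sigma(u_j)^{-1}E\big[I\{R_{1j}\in\mathcal B\}\Lambda(\mathbf u,\hat{\mathbf U}_1)^2\big].$$
Condition on $\mathbf U_1=\mathbf x$ and use $\Lambda(\mathbf u,\hat{\mathbf x})\le\Lambda(\mathbf u,\mathbf x)e^{\sum_lD_l}$. The Cauchy–Schwarz inequality, (10) and the exponential moments of the $D_l$ complete the proof. ∎

The last lemma uses a classical maximal function argument (see Ditzian and Totik, 1987).

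**Lemma 5.** *If $f$ is twice continuously differentiable on $[0,1]^k$, then*
$$\|K_mf-f\|\preceq\frac1m\sum_j\big(\|\partial_jf\|+\|u_j(1-u_j)\partial_j^2f\|\big).$$

**Proof.** By (3) and Lemma 2, the one dimensional operators are uniformly bounded in the weighted norm. By telescoping, it suffices to treat one variable. We have
$$\int(x-u)\psi(x,u)dx=\frac{1-2u}{2m},\qquad\int(x-u)^2\psi(x,u)dx\preceq\frac{\sigma(u)^2}{m^2}.$$
Let $\mathcal M$ be the uncentred maximal operator and $\varphi(u)=u(1-u)$.

If $m\varphi(u)<1$, use $|f(x)-f(u)|\le|x-u|\,\mathcal Mf'(u)$. Otherwise use Taylor's formula. For $t$ between $u$ and $x$ we have $|x-t|/\varphi(t)\le|x-u|/\varphi(u)$. The integral remainder is therefore at most $(x-u)^2\varphi(u)^{-1}\mathcal M(\varphi f'')(u)$. In both cases,
$$|K_mf-f|\preceq m^{-1}[\mathcal Mf'+\mathcal M(\varphi f'')].$$
The operator $\mathcal M$ is bounded on $L_2(\varphi^\alpha du)$ for $|\alpha|<1$ (Muckenhoupt, 1972), which proves the lemma. ∎

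### 6.2 Proof of Theorem 1

First, uniformly in $\mathbf u$,
$$\kappa_m(\mathbf u)\asymp\prod_j\frac m{\sigma(u_j)}. \tag{15}$$
The upper bound follows from (3). For the lower bound, (2) and (3) show that, for a large constant $L$, half of the mass of $\psi(\cdot,u)$ lies in $\{x:d(u,x)\le L\}$. This set has length $\preceq\sigma(u)/m$, and the Cauchy–Schwarz inequality applies.

All kernels are now evaluated at $\mathbf u_n$. Outside any fixed neighbourhood of $\mathbf u$, (1) gives $\Lambda\le m^ke^{-\varepsilon\sqrt m}$ for some $\varepsilon>0$ and all large $n$. Because the marginals of $c$ are uniform, Lemma 2 gives $\int\Theta c=\int\Theta\preceq\tau$. Together with (7) and continuity at $\mathbf u$, this shows that
$$\int|c-c(\mathbf u)|\Lambda\,d\mathbf x=o(1),\qquad\int|c-c(\mathbf u)|\Theta\Lambda\,d\mathbf x=o(\tau). \tag{16}$$
Since $\Lambda\preceq\kappa$ by (15), Lemma 4 yields $E(S-S^0)^2\preceq\sqrt\tau\,\kappa/n=o(\kappa/n)$.

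Write $\Delta c=\Delta(c-c(\mathbf u))+c(\mathbf u)\Delta1$. By (11), (12) and (16),
$$ET^2\le o(\tau^2)+O(\tau^2\eta(\mathbf u_n)).$$
Since $k\ge2$ and $\sigma\preceq\sqrt m$, (15) gives $\kappa/n\succeq\tau^2$ and $\kappa/n\succeq\tau^2\sqrt m\,\eta(\mathbf u_n)$. So $ET^2=o(\kappa/n)$, and part i follows.

By (3) and (16), $K_mc(\mathbf u_n)\to c(\mathbf u)$ and $\int\Psi^2c\,d\mathbf x=[c(\mathbf u)+o(1)]\kappa$. As $\kappa\to\infty$, we get $\operatorname{var}\tilde c_m(\mathbf u_n)=[c(\mathbf u)+o(1)]\kappa/n$. Part ii now follows from part i.

The iid summands of $\sqrt{n/\kappa}\,S^0$ are bounded by a multiple of $\sqrt{\kappa/n}$. Lindeberg's condition therefore holds when $\kappa/n\to0$. If $\mathbf u_n$ and $\mathbf u_n'$ have distinct limits, then $\Psi(\mathbf x,\mathbf u_n)\Psi(\mathbf x,\mathbf u_n')\to0$ uniformly in $\mathbf x$, by (1) and (3). The normalized covariances thus tend to zero. This proves part iii for $\tilde c_m$, and part i transfers it to $\hat c_m$. ∎

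### 6.3 Proof of Theorem 2

**Step 1: the bias.** Put
$$\Omega_m^2=\Big\|\int|c(\mathbf x)-c(\cdot)|\Lambda(\cdot,\mathbf x)\,d\mathbf x\Big\|^2+\int c^2\eta\,w .$$
The second term tends to zero by dominated convergence. The first is the square of a seminorm in $c$, which is $\preceq\|c\|$ by Lemma 2 and tends to zero on continuous functions. Continuous functions are dense, so $\Omega_m\to0$. By (3), $b_m\preceq\Omega_m$, so $b_m\to0$.

If $b_m=0$, then $c$ is bounded, and equality holds a.e. in Jensen's inequality $(K_mc)^2\le K_m(c^2)$, since both sides have integral $\int c^2$. As $\Psi>0$ for interior $\mathbf u$, this forces $c$ to be constant. Hence $b_m>0$.

**Step 2: the variance constant.** With $v=\lceil mx\rceil$ and $v'=m+1-v$, a one dimensional factor of $h$ is the ratio of beta functions $B(2v-1+\alpha,2v'-1+\alpha)/B(v,v')^2$. By Stirling's formula, this ratio is comparable to $(4\pi)^{-1/2}(vv')^{\alpha-1/2}m^{3/2-2\alpha}$, and asymptotic to it as $v,v'\to\infty$. Therefore
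$$h(\mathbf x)\asymp g(\mathbf x):=m^{k/2}\prod_j\Big(\frac{\sigma(x_j)^2}m\Big)^{\alpha-1/2},\qquad \frac{h(\mathbf x)}{g(\mathbf x)}\to(4\pi)^{-k/2}\ \text{ uniformly as }\eta(\mathbf x)\to0. \tag{17}$$
The function $h/m^{k/2}$ is bounded if $\alpha\ge1/2$. If $\alpha<1/2$, it is $\preceq\prod_j[x_j(1-x_j)]^{\alpha-1/2}$. Dominated convergence when $J<\infty$, and Fatou's lemma when $J=\infty$, give $V_m/m^{k/2}\to J$. For $\alpha>0$, the Cauchy–Schwarz inequality gives
$$J^2\preceq\|c\|^2\int\prod_j[x_j(1-x_j)]^{\alpha-1}d\mathbf x<\infty.$$
This proves part ii. In particular, $V_m\succeq m^{k/2}\ge m$.

**Step 3: the term $T$.** For fixed $\mathbf u$, split
$$c=(c-K_mc)+K_m(c-c(\mathbf u))+c(\mathbf u),$$
and apply $\Delta$ at $\mathbf u$ to each piece. By (12) and (8), the first piece contributes $\preceq\tau b_m^2$ to $E\|\Delta c\|^2$. By (11), the third contributes $\preceq\tau^2\Omega_m^2$.

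For the second piece, (3) and (1) give $\Psi(\mathbf y,\mathbf x)\preceq\Lambda_2(\mathbf y,\mathbf x)$. By the triangle inequality for $d$, and (7),
$$\int\Psi(\mathbf y,\mathbf x)\Theta(\mathbf x)\Lambda(\mathbf u,\mathbf x)\,d\mathbf x\preceq\Lambda(\mathbf u,\mathbf y)\int\Theta(\mathbf x)\Lambda(\mathbf y,\mathbf x)\,d\mathbf x\preceq\tau\Lambda(\mathbf u,\mathbf y).$$
By (12), the $L_2(P)$ norm of the second piece is thus $\preceq\tau\int|c(\mathbf y)-c(\mathbf u)|\Lambda(\mathbf u,\mathbf y)d\mathbf y$. Altogether,
$$E\|T\|^2\le E\|\Delta c\|^2\preceq\tau b_m^2+\tau^2\Omega_m^2. \tag{18}$$
Now $2\tau b_m^2\le b_m(b_m^2+\tau^2)$ and $\tau^2\preceq V_m/n$. Hence $E\|T\|^2=o(A_n(m))$ whenever $m\to\infty$.

**Step 4: the term $S$.** Let $m\to\infty$ with $m\le\bar m_n$. We prove that
$$nE\|S\|^2=V_m(1+o(1)),\qquad\text{and}\qquad nE\|S-S^0\|^2=o(V_m)\ \text{ if }\tau\to0. \tag{19}$$
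By (1), (2) and (17),
$$\int\Lambda(\mathbf u,\mathbf x)^2w(\mathbf u)\,d\mathbf u\preceq h(\mathbf x),\qquad\int\eta(\mathbf u)\Lambda(\mathbf u,\mathbf x)^2w(\mathbf u)\,d\mathbf u\preceq\eta(\mathbf x)h(\mathbf x).$$
Put $W_m=\int\eta hc\le kV_m$ and $Z_m=\int\Theta^2hc$. Integrating (14) gives
$$n\int|\chi|w\preceq\sqrt\tau\,W_m,\qquad E\|\Psi_1-\Psi_1^0\|^2\preceq Z_m.$$
Also $E\|E_1\Psi_1\|^2=O(1)=o(V_m)$, by (8) and (18). In view of (13), it suffices to prove three statements:

(a) $\sqrt\tau\,W_m=o(V_m)$;

(b) $E\|\Psi_1\|^2=V_m(1+o(1))$;

(c) $Z_m=o(V_m)$ if $\tau\to0$.

*Case 1: $\alpha=0$ and $k\ge3$.* Here $m\le n^{3/4}$, so $\tau\le m^{-1/6}$ and (a) holds. The function $h$ is constant on products of cells, and $\int h^2\preceq m^k(\log m)^k$ by (17). By Lemma 2,
$$Z_m\le\|c\|\Big(\int\Theta^4h^2\Big)^{1/2}\preceq\sqrt\tau\,m^{k/2}(\log m)^{k/2}=o(V_m).$$
This is (c). Since $E\|\Psi_1^0\|^2=V_m$, the triangle inequality gives (b).

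*Case 2: $\alpha>0$ or $k=2$.* We first show that $W_m=o(V_m)$. For $\alpha>0$ this follows by dominated convergence, as in Step 2.

Let $\alpha=0$ and $k=2$, so that $h\asymp m^2/(\sigma(x_1)\sigma(x_2))$. For fixed $L$, the strip $Q=\{\sigma(x_1)\le L\}$ has Lebesgue measure $\preceq L^2/m$. It has the same probability under $c$. Splitting it according to whether $\sigma(x_2)>L'$, we find
$$\int_Qhc\preceq\frac{m^2}{L'}\cdot\frac{L^2}m+m^2\,\|cI_Q\|\,\frac{LL'}m.$$
As $m\to\infty$, $\|cI_Q\|\to0$. Since $L'$ is arbitrary, $\int_Qhc=o(m)$. The same holds for the strip in the other coordinate. Outside the two strips, $\eta\le2/L$. As $L$ is arbitrary, $W_m=o(V_m)$.

Statement (a) follows. So does (c), because $\Theta^2\preceq\tau^2+\eta$.

For (b), note that $E\|\Psi_1\|^2=\int Eh(\hat{\mathbf x})\,c(\mathbf x)d\mathbf x$. By (1), the ratio $\sigma(\hat x_j)/\sigma(x_j)$ lies between $(1+D_j)^{-1}$ and $1+D_j$, and it differs from one by at most $D_j/\sigma(x_j)$. The $D_j$ have uniformly bounded moments. By (17), $Eh(\hat{\mathbf x})/h(\mathbf x)$ is therefore bounded, and it tends to one uniformly as $\eta(\mathbf x)\to0$. For each $\varepsilon>0$ there is thus a constant $L_\varepsilon$ with
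$$\big|E\|\Psi_1\|^2-V_m\big|\le\varepsilon V_m+L_\varepsilon W_m.$$
This proves (b), and hence (19).

**Step 5: parts i, iii and v.** Since $ES=0$,
$$\Big|M_n(m)^{1/2}-\big(b_m^2+E\|S\|^2\big)^{1/2}\Big|\le\big(E\|T\|^2\big)^{1/2}.$$
By Steps 3 and 4, $M_n(m)/A_n(m)\to1$ when $m\to\infty$ and $m\le\bar m_n$. This argument does not use that $c$ is nonconstant.

If $m$ is constant, then $E\|S\|^2=O(1/n)$ by Lemma 4, and $E\|T\|^2\to0$ by (18). Both $M_n(m)$ and $A_n(m)$ then tend to $b_m^2>0$. Every sequence of orders has a subsequence that is constant or tends to infinity, so the uniform convergence in part i follows.

On the remaining range, $\alpha=0$, $k\ge3$ and $m>n^{3/4}$. By (17), $h\succeq m^{k/2}$ everywhere. The summands of $\hat c_m$ are nonnegative, so
$$\|\hat c_m\|^2\ge n^{-2}\sum_sh(\hat{\mathbf U}_s)\succeq m^{k/2}/n\ge n^{1/8}.$$
Likewise $V_m/n\succeq n^{1/8}$. This completes part i. Part iii follows from parts i and ii. Part v follows from $\hat c_m-\tilde c_m=S-S^0+T$, Step 3 and (19).

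**Step 6: part iv.** Let $\alpha=0$, and let $\mathcal L_j$ be the $j$th summand of $\mathcal L$. For a polynomial $f$,
$$u_j(1-u_j)\partial_jf=2\int_0^{u_j}\mathcal L_jf=-2\int_{u_j}^1\mathcal L_jf,$$
where the integration is in the $j$th variable. Hardy's inequality and the Legendre expansion give $\|\partial_jf\|\preceq\|\mathcal L_jf\|\le\|\mathcal Lf\|$. Also $u_j(1-u_j)\partial_j^2f=2\mathcal L_jf-(1-2u_j)\partial_jf$. By Lemma 5,
$$m\|K_mf-f\|+\sum_j\|\partial_jf\|\preceq\|\mathcal Lf\|. \tag{20}$$

For a polynomial $F$ in one variable, $m(B_m^1F-F)\to\frac12u(1-u)F''$ coefficientwise, by Voronovskaya's formula. Since $K_mF'=(B_m^1F)'$, we have $m(K_mf-f)\to\mathcal Lf$ for every polynomial $f$ in $k$ variables.

Suppose $\beta<\infty$. Approximating $c$ by its Legendre partial sums and using (20), we get $m(K_mc-c)\to\mathcal Lc$ in $L_2$, so $mb_m\to\beta$. We also get that $c$ has square integrable first derivatives. By Sobolev's embedding, $c\in L_q$ for some $q>2$, and for every finite $q$ if $k=2$. Hölder's inequality then gives $J<\infty$.

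Conversely, suppose $mb_m\le L$ along a subsequence, and let $p$ be a polynomial. The adjoint of $K_m$ is $K_m^*p(\mathbf x)=\int\Psi(\mathbf x,\mathbf u)p(\mathbf u)d\mathbf u$. The beta density $\psi(x,\cdot)$ has mean within $1/m$ of $x$ and variance at most $1/m$. Hence $m(K_m^*p-p)$ is uniformly bounded. Testing against polynomials shows that it converges weakly in $L_2$ to $\mathcal Lp$. Therefore
$$\Big|\int c\,\mathcal Lp\Big|=\lim m\Big|\int(K_mc-c)p\Big|\le L\|p\|,$$
which implies $\beta\le L$. Thus $mb_m\to\beta$ in all cases.

By parts i and ii, the minimizing orders tend to infinity, and it suffices to minimize $A_n$. If $\beta<\infty$, then $\beta>0$ because $c$ is nonconstant, and
$$A_n(m)=(1+o(1))\big(\beta^2m^{-2}+Jm^{k/2}/n\big)\quad\text{as }m\to\infty.$$
Put $m=tn^{2/(k+4)}$. The function $\beta^2t^{-2}+Jt^{k/2}$ has its unique minimum at $t=[4\beta^2/(kJ)]^{2/(k+4)}$, and this gives the stated limit and order. If $\beta=\infty$, the same computation gives a lower bound with $\beta$ replaced by any finite number and $J$ by a fixed $J'\in(0,J)$. The limit is then infinite. ∎

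### 6.4 Proof of Theorem 3

By Theorem 2.iii, $m\to\infty$ is necessary, so we assume it. By the same theorem and the remark on independence that follows it, consistency is then equivalent to $V_m/n\to0$. Recall that $h\asymp\prod_jm/\sigma(x_j)$. We use $\int h\preceq m^{k/2}$ and $\int\sigma^{-2}\preceq(\log m)/m$.

*Sufficiency.* If $k\ge3$, let $G$ be the whole cube. If $k=2$, let
$$G=\{\mathbf x:1/\log m\le\sigma(x_1)/\sigma(x_2)\le\log m\}.$$
In both cases $\|hI_G\|\preceq m^{k/2}\ell_m$. For $k=2$ this holds because $\sigma(x)^2\asymp1+m\min(x,1-x)$, so the integral of $m/\sigma(x_2)^2$ over each section of $G$ is $\preceq\log\log m$.

Outside $G$, when $k=2$,
$$h\preceq\frac{m^2}{\log m}\big[\sigma(x_1)^{-2}+\sigma(x_2)^{-2}\big].$$
The marginals of $c$ are uniform, so this region contributes $\preceq m$ to $V_m$. For every $L\ge1$ we conclude that
$$V_m\preceq Lm^{k/2}+\|cI\{c>L\}\|\,m^{k/2}\ell_m .$$
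Hence $V_m=o(m^{k/2}\ell_m)$, which proves sufficiency.

*Necessity.* Define
$$G_m=[m^{-1},m^{-3/4}]^k\quad\text{if }k\ge3,$$
$$G_m=\{\mathbf x\in[1/m,1/2]^2:1/\log m\le x_1/x_2\le\log m\}\quad\text{if }k=2.$$
In both cases $\int_{G_m}\prod_jx_j^{-1}d\mathbf x\asymp\ell_m^2$, and $h\succeq m^{k/2}\prod_jx_j^{-1/2}$ on $G_m$. The function $f_m=\ell_m^{-1}I_{G_m}\prod_jx_j^{-1/2}$ therefore satisfies
$$\|f_m\|\preceq1,\qquad\int hf_m\succeq m^{k/2}\ell_m.$$
Its one dimensional marginals are at most $m^{1/2}(2m^{-3/8})^{k-1}/\ell_m$ if $k\ge3$, and at most $2(\log\log m)^{-1/2}$ if $k=2$. They are thus at most $1/2$ for large $m$.

Suppose $m^{k/2}\ell_m/n$ is unbounded. Choose sample sizes $n_i$, $i\ge1$, at which this ratio exceeds $4^i$ and the order $m_i$ is large. Let $f=\sum_i2^{-i}f_{m_i}$. It is square integrable, its marginals $f^{(j)}$ are at most $1/2$, and its total mass $\mu$ is at most $1/2$. Then
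$$c(\mathbf x)=f(\mathbf x)+(1-\mu)^{1-k}\prod_j\big(1-f^{(j)}(x_j)\big)$$
is nonnegative, square integrable, and has uniform marginals. For this copula density, $V_{m_i}/n_i\succeq2^i$. The estimator is therefore inconsistent. ∎

### 6.5 Proof of Proposition 1

*Part i.* The Clayton density is
$$c=(1+\gamma)(u_1u_2)^{-\gamma-1}(u_1^{-\gamma}+u_2^{-\gamma}-1)^{-2-1/\gamma}.$$
With $y=\min(u_1,u_2)$ and $z=\max(u_1,u_2)$, we have $c\asymp y^\gamma z^{-1-\gamma}$. So $\|c\|$ is finite exactly when $\int_0^1z^{2\alpha-1}dz$ is finite, that is, when $\alpha>0$.

Let $q_j=u_j^{-\gamma}/(u_1^{-\gamma}+u_2^{-\gamma}-1)\in(0,1]$. Then
$$u_j\partial_j\log c=(2\gamma+1)q_j-\gamma-1,\qquad u_j\partial_jq_j=-\gamma q_j(1-q_j).$$
Hence $u_j|\partial_jc|+u_j^2|\partial_j^2c|\preceq c$.

Take a smooth function $\zeta$ with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $f=c\,\zeta(mu_1)\zeta(mu_2)$. Then $|c-f|\le cI\{y\le2/m\}$ and $|\partial_jf|+u_j|\partial_j^2f|\preceq cy^{-1}I\{y\ge1/m\}$. By (8) and Lemma 5,
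$$b_m^2\preceq\int c^2\min\{1,(my)^{-2}\}\,w\preceq\int_0^1y^{2\alpha-1}\min\{1,(my)^{-2}\}\,dy\preceq m^{-2\alpha}.$$

For the lower bound, $\Psi(\mathbf x,\mathbf u)\le m\psi(x_2,u_2)$, so uniformity of the marginals gives $K_mc\le m$. For a small fixed $\varepsilon>0$, we have $c\ge2m$ on $[\varepsilon/m,2\varepsilon/m]^2$. Integration over this square gives $b_m^2\succeq m^{-2\alpha}$. By Theorem 2, $M_n(m)\asymp m^{-2\alpha}+m/n$ uniformly over $m\le n$ for large $n$, and the remaining claims follow.

*Part ii.* Let $\Sigma$ be the correlation matrix. Passing to normal scores shows that $\int c^q<\infty$ exactly when $q\Sigma^{-1}-(q-1)I$ is positive definite. For $q\ge1$ this means $q<1+1/|\rho|$. The bound exceeds two, so Condition 2 holds, and $J<\infty$ by Hölder's inequality. By Step 6 of the proof of Theorem 2, $\beta<\infty$ would imply $c\in L_q$ for every finite $q$. Hence $\beta=\infty$, and Theorem 2.iv applies. ∎

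## 7 Final Remarks

For iid data and a nonconstant square integrable copula density, estimating the marginals by ranks has no first order effect on the integrated risk of the Bernstein estimator at any consistent order. This made it possible to replace the sufficient conditions and orders of magnitude of the earlier theory by equivalences and exact constants. The inequalities (11)–(14) hold at every point of the cube and for all $m\le n$, so they can also be integrated against other weights.

The results concern deterministic orders. We have not shown that a data driven choice of $m$ attains the minimum in Theorem 2.iv, and we have not treated dependent observations. Theorem 2.iv also shows that additional smoothness cannot improve the unweighted rate beyond $n^{-4/(k+4)}$ for a nonconstant density. Faster rates require a different smoother.

## References

[1] Autin, F., E. Le Pennec and K. Tribouley (2010) Thresholding Methods to Estimate Copula Density. Journal of Multivariate Analysis 101, 200-222.

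[2] Beare, B.K. (2010) Copulas and Temporal Dependence. Econometrica 78, 395-410.

[3] Belalia, M., T. Bouezmarni, F.C. Lemyre and A. Taamouti (2017) Testing Independence Based on Bernstein Empirical Copula and Copula Density. Journal of Nonparametric Statistics 29, 346-380.

[4] Bouezmarni, T., A. El Ghouch and A. Taamouti (2013) Bernstein Estimator for Unbounded Copula Densities. Statistics & Risk Modeling 30, 343-360.

[5] Bouezmarni, T., J.V.K. Rombouts and A. Taamouti (2010) Asymptotic Properties of the Bernstein Density Copula Estimator for α-Mixing Data. Journal of Multivariate Analysis 101, 1-10.

[6] Ditzian, Z. and V. Totik (1987) Moduli of Smoothness. New York: Springer.

[7] Efron, B. and C. Stein (1981) The Jackknife Estimate of Variance. Annals of Statistics 9, 586-596.

[8] Genest, C., E. Masiello and K. Tribouley (2009) Estimating Copula Densities through Wavelets. Insurance: Mathematics and Economics 44, 170-181.

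[9] Janssen, P., J. Swanepoel and N. Veraverbeke (2012) Large Sample Behavior of the Bernstein Copula Estimator. Journal of Statistical Planning and Inference 142, 1189-1197.

[10] Janssen, P., J. Swanepoel and N. Veraverbeke (2014) A Note on the Asymptotic Behavior of the Bernstein Estimator of the Copula Density. Journal of Multivariate Analysis 124, 480-487.

[11] Maier, V. (1978) $L_p$-Approximation by Kantorovič Operators. Analysis Mathematica 4, 289-295.

[12] Muckenhoupt, B. (1972) Weighted Norm Inequalities for the Hardy Maximal Function. Transactions of the American Mathematical Society 165, 207-226.

[13] Ngounou Bakam, Y.I. and D. Pommeret (2020) Nonparametric Estimation of Copulas and Copula Densities by Orthogonal Projections. arXiv:2010.15351.

[14] Riemenschneider, S.D. (1978) The $L_p$-Saturation of the Bernstein–Kantorovitch Polynomials. Journal of Approximation Theory 23, 158-162.

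[15] Sancetta, A. (2003) Nonparametric Estimation of Multivariate Distributions with Given Marginals: $L_2$ Theory. Cambridge Working Papers in Economics 0320.

[16] Sancetta, A. and S. Satchell (2004) The Bernstein Copula and Its Applications to Modeling and Approximations of Multivariate Distributions. Econometric Theory 20, 535-562.

[17] Segers, J., M. Sibuya and H. Tsukahara (2017) The Empirical Beta Copula. Journal of Multivariate Analysis 155, 35-51.
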